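# Minimax Limits of Covariance Change Point Localization for Gaussian Data with Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how accurately a single covariance change can be located in $n$ independent $p$-dimensional Gaussian observations. The variances are bounded, the correlations are unknown and unrestricted, and the change point lies away from the boundary. For every given change matrix that is not too large, and for $\log p\le n$, the minimax error is governed by a factorization norm that involves the Schatten exponent $2/3$ and counts only $n$ eigenvalues. Matching bounds are also obtained for unknown sparse changes above the screening threshold. For unknown positive semidefinite changes with a well-spread spectrum and average diagonal entry at least $\kappa$, and for $n\ll p\le e^{o(n)}$, the consistency threshold is $\kappa\asymp1/n$. In that setting, when $n^{-1/2}\ll\kappa\ll1$, the minimax probability of missing the exact location is $\exp\{-(1+o(1))n\kappa^2/4\}$. An example shows that reweighted CUSUM statistics supported on the changed entries can err by a power of $n$ arbitrarily close to one where exact recovery is possible.

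*Key words and phrases:* Covariance change point; Factorization norm; High-dimensional data; Minimax lower bound; Wishart distribution.

## 1. Introduction

Change point analysis goes back to the inspection schemes of Page (1954). For covariance matrices of fixed dimension, Aue et al. (2009) developed a CUSUM theory. Later work has let the dimension grow, usually with some control of the spectrum.

Wang et al. (2021) obtained nearly optimal localization rates in terms of the operator norm of the change. Luo et al. (2026) gave matching bounds that extend to higher moments, and Moen (2024) studied minimax testing, including sparse leading eigenvectors. These works measure noise by the largest directional scale of the data, and their lower bounds concern the worst change of a given norm. The signal conditions of the first two force $p\lesssim n$. Kaul et al. (2023) treated larger $p$ under sparsity and eigenvalue conditions. Dette et al. (2022) assumed a bounded spectral norm and proved consistency of a CUSUM estimator applied after screening the covariance entries.

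Xu et al. (in press) added data-adaptive weights to the screened statistic and required only the *entries* of the covariance matrices to be bounded. They proved consistency when each changed entry moves by at least a multiple of $n^{-1/2}\log(np)$, and left optimal estimation open. Their weaker assumption admits an unknown background with many large eigenvalues. Such a background can hide a change, and the unchanged entries, which screening discards, are needed to remove it.

We quantify both effects for Gaussian data. First, for each change matrix $\Delta$ we identify an index $\mathcal I_n(\Delta)$ that determines the minimax error, under the restrictions in Theorem 1. The estimator in this result knows $\Delta$ but not the background. Second, for unknown changes with $s$ nonzero entries, at most $d$ per row and each of size at least $\kappa\gtrsim\sqrt{\log(ep)/n}$, the index becomes $\kappa^2\min(n,\lceil s/d^2\rceil)$. Third, for unknown, small, well-spread semidefinite changes with $n\ll p\le e^{o(n)}$, we find the exact error exponent. Finally, we give an example in which every weight matrix allowed by the consistency theorem of Xu et al. is polynomially suboptimal.

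Several ingredients have precedents. Monitoring residuals after removing leading components goes back to Jackson and Mudholkar (1979), and Aoshima and Yata (2018) removed strong spikes in two-sample mean tests. The closest idea to our upper bound is the deflation by which Meyer et al. (2021) reduce the error of trace estimation from $m^{-1/2}$ to $m^{-1}$ with $m$ queries. Wishart matrices and their Schur complements serve as hard instances for query problems in Braverman et al. (2020).

Section 2 constructs the estimators, Section 3 states the minimax results, Section 4 gives examples, and Section 5 concludes. The proofs follow in the Supplementary Materials.

**Notations.** The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, padded with zeros. The operator, Frobenius and trace norms are $\|B\|$, $\|B\|_F$ and $\|B\|_*$, and $\|B\|_{(r)}^2=\sum_{j\le r}\sigma_j(B)^2$. The Loewner order is $\preceq$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $n$ exceeds an absolute constant.

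## 2. Methodology

Let $X_1,\dots,X_n$ be independent, with
$$X_i\sim N_p(\mu,\Sigma_1)\ \ (i\le k_0),\qquad X_i\sim N_p(\mu,\Sigma_2)\ \ (i>k_0),\qquad \Delta=\Sigma_2-\Sigma_1\ne0. \tag{2.1}$$
All variances are at most one, and $0.1n\le k_0\le0.9n$. For an integer $r\ge1$, define
$$\mathcal I_r(\Delta)=\inf\big\{\|V^{-1/2}\Delta V^{-1/2}\|_{(r)}^2:\ V\succ0,\ \max_aV_{aa}\le1\big\}. \tag{2.2}$$
Thus $\mathcal I_p/2$ is the least Fisher information of one observation in direction $\Delta$ when the background $V$ is known. We will show that not knowing it replaces $p$ by $n$. We also use
$$H_r(B)=\Big\{\sum_{j\le r}\sigma_j(B)^{2/3}\Big\}^3,\qquad E_r(B)=\sum_{j>r}\sigma_j(B),\qquad \Phi_r=H_r+rE_r^2 .$$
For a probability vector $\pi$, put $\Pi=\operatorname{diag}(\pi)$ and $\Delta_\pi=\Pi^{1/2}\Delta\Pi^{1/2}$.

### 2.1 Change point detection

In the *basic layout*, set $h=\lfloor n/30\rfloor$ and cut three blocks of length $h$ from each end of the sample. They are used for screening, training and calibration. The search window $\{3h,\dots,n-3h\}$ contains $k_0$.

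Let $F$ be a $q\times p$ matrix such that $S_\nu=F\Sigma_\nu F^\top$ has trace at most one for $\nu=1,2$, and put $B=S_2-S_1$. Write $m_1+1$ and $m_2+1$ for the sizes of the training blocks, and $m=m_1+m_2$. Let $\hat S$ be the pooled within-block sample covariance of the $FX_i$ in these blocks, with divisor $m$. Let $\hat\mu$ be the mean of the left training block.

Given a symmetric weight $A$ computed from $\hat S$, define
$$Y_i=(X_i-\hat\mu)^\top F^\top AF(X_i-\hat\mu),\qquad U(k)=\sum_{i=k_-+1}^k(\hat\theta-Y_i).$$
Here $k_-$ is the left end of the window, and $\hat\theta$ is the mean of $Y_i$ over both calibration blocks. For an integer tolerance $t\ge0$, the estimator is
$$\hat k_t=\arg\min_k\ \max_{j:\,|j-k|>t}U(j), \tag{2.3}$$
where $j$ and $k$ range over the window. For $t=0$ this is the maximizer of $U$, apart from ties. If a construction below is undefined, the estimator takes an arbitrary value.

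### 2.2 Data-adaptive weight selection

Our main weight is $A_\lambda=(I+\lambda\hat S)^{-1}$. It damps the directions in which the training data vary most, and it generally puts weight on unchanged entries.

#### 2.2.1 A known change matrix

Let $r=4\lfloor\delta n/200\rfloor$, where $\delta$ is the absolute constant in (S.1), and let $\pi$ maximize $\Phi_r(\Delta_\pi)$. Take $F=Q^\top\Pi^{1/2}$, where the columns of $Q$ are orthonormal eigenvectors of $\Delta_\pi$, selected as follows.

1. If $H_r(\Delta_\pi)\ge rE_r(\Delta_\pi)^2$, keep the nonzero eigenvalues among the $r$ largest in modulus. Set $A=\hat S^{-1}B\hat S^{-1}$.
2. Otherwise keep all eigenvalues of one sign. Choose the sign with the larger total modulus after the $r/2$ largest moduli of each sign are removed. Set $A=\pm A_{r/4}$ with that sign.

#### 2.2.2 An unknown sparse change

Let $\hat\Delta$ be the difference of the sample covariances of the right and left screening blocks. Mark the entries with $|\hat\Delta_{ab}|>\kappa/2$. Pick a marked entry $(a,b)$, and delete every row and column whose index is marked in row $a$ or row $b$. Repeat until no marked entry remains.

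For each picked entry, choose $u\in\{(e_a\pm e_b)/2\}$ to maximize $|u^\top\hat\Delta u|$, where $e_a$ is a coordinate vector. Keep the vectors $u_1,\dots,u_q$ for which $u^\top\hat\Delta u$ has the more frequent sign. Set $F=q^{-1/2}(u_1,\dots,u_q)^\top$ and $A=\pm A_{q/4}$ with that sign.

#### 2.2.3 An unknown semidefinite change

Take $F=p^{-1/2}I$ and fix $0<\epsilon<1/100$. Compute a pilot estimate $\tilde k$ from the basic layout, with weight $A_n$ and tolerance $\lfloor\epsilon n\rfloor$.

Then reset $h=\lfloor\epsilon n\rfloor$ and let $j$ be the integer nearest to $\tilde k/h$. Use the window $\{(j-2)h,\dots,(j+2)h\}$, with the adjacent $h$ observations on each side for calibration. Train on all remaining observations, so that $m=n-6h-2$. Apply (2.3) with $A=A_{m/\epsilon}$.

## 3. Minimax Properties

**Assumption 1.** *Model (2.1) holds, $0.1n\le k_0\le0.9n$, and $\max_a\Sigma_{\nu,aa}\le1$ for $\nu=1,2$.*

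This is the Gaussian case of Assumption 1(a) of Xu et al., normalized, with $k_0$ in their search range. Our lower bounds therefore apply to their larger model as well. Our upper bounds use Gaussianity.

For a class $\mathcal D$ of symmetric matrices, define
$$R_t(\mathcal D)=\inf_{\hat k}\ \sup\ \mathbb P(|\hat k-k_0|>t).$$
The supremum is over all $(\mu,\Sigma_1,\Sigma_2,k_0)$ satisfying Assumption 1 with $\Delta\in\mathcal D$. We write $L=2t+1$ throughout. The first result makes the index explicit.

**Proposition 1.** *For every symmetric $\Delta$ and every $r\ge1$,*
$$\tfrac12\max_\pi\Phi_r(\Delta_\pi)\le\mathcal I_r(\Delta)\le4\max_\pi\Phi_r(\Delta_\pi).$$

For $r=1$, $\mathcal I_1^{1/2}$ is the $\gamma_2$ factorization norm, and Proposition 1 reduces, up to constants, to its known trace-norm formula (Lee et al., 2008).

**Theorem 1.** *There is an absolute constant $c_0\in(0,1)$ such that the following hold for every symmetric $\Delta\ne0$ and $L\le n/100$.*

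*(a) The estimator of Section 2.2.1 gives*
$$R_t(\{\Delta\})\le Ce^{-cL\mathcal I_n(\Delta)}+Ce^{-cn}.$$

*(b) If $\log p\le n$, $\mathcal I_1(\Delta)\le c_0$ and $L\mathcal I_n(\Delta)\le c_0n$, then*
$$R_t(\{\Delta\})\ge ce^{-CL\mathcal I_n(\Delta)}.$$

Under the conditions of (b), the term $e^{-cn}$ can be absorbed, so the bounds match and the error scale is $1/\mathcal I_n(\Delta)$. The condition on $\mathcal I_1$ keeps the change from using up the variance bound. It holds whenever $\|\Delta\|^2\le c_0$. Since $\mathcal I_n\le n\mathcal I_1$, it implies the last condition when $t=0$.

We next let the change be unknown. Let $\mathcal S(s,d,\kappa)$ contain the symmetric matrices with at least $s\ge1$ nonzero entries, at most $d$ in each row, all of modulus at least $\kappa$.

**Theorem 2.** *Put $s_*=\min(n,\lceil s/d^2\rceil)$. Suppose that $d\lceil s/d^2\rceil\le p$ and $C_0\log(ep)/n\le\kappa^2\le c_0$, where $C_0$ is a large absolute constant. If $L\le n/100$ and $Ls_*\le n$, then*
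$$ce^{-CLs_*\kappa^2}\le R_t\{\mathcal S(s,d,\kappa)\}\le Ce^{-cLs_*\kappa^2}.$$
*The estimator of Section 2.2.2, which uses only $\kappa$ and $t$, attains the upper bound.*

In this range, exact recovery with probability tending to one is possible if and only if $s_*\kappa^2\to\infty$. Changed entries beyond the first $nd^2$ do not improve the order of the exponent.

For $K\ge1$, let
$$\mathcal Q(\kappa,K)=\{\Delta\succeq0:\ \operatorname{tr}\Delta\ge p\kappa,\ \ \|\Delta\|\le K\operatorname{tr}\Delta/p\}.$$
This class contains $\kappa I$. With $K=5$ it also contains, after rescaling, the diagonal and banded changes $\Delta_1,\Delta_2$ simulated by Xu et al.

**Theorem 3.** *Let $n\to\infty$ with $Kn/p\to0$, $\log p=o(n)$, $L=o(n)$, $L\kappa^2\to0$ and $Ln\kappa^2\to\infty$. Then*
$$R_t\{\mathcal Q(\kappa,K)\}=\exp\Big\{-(1+o(1))\frac{(2t+1)\,n\kappa^2}{4}\Big\}.$$
*The estimator of Section 2.2.3, which uses only $t$ and $\epsilon$, attains the exponent up to a factor $1-C\epsilon$.*

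A suitable $L$ exists whenever $\kappa\to0$ and $n\kappa\to\infty$, so $\hat k/k_0\to1$ is then achievable. If $n\kappa$ stays bounded, Theorem 1(b) with $\Delta=\kappa I$ rules out uniform consistency. Under these conditions on $p$, the threshold for this class is therefore $1/n$, far below the level at which single entries can be screened.

**Remark 1.** Removing the $m$ leading *population* eigenvectors from a covariance matrix of unit trace leaves squared Frobenius norm at most $1/(4m)$ (Gilbert et al., 2007, Lemma 7). Lemma 3 below shows that $m$ observations achieve the same worst-case constant asymptotically. The lower bound uses a Wishart background with $2n$ degrees of freedom.

## 4. Examples

### 4.1 Values of the index

If $\Delta$ is diagonal, with absolute entries $\kappa_1\ge\kappa_2\ge\cdots$, then
$$\mathcal I_n(\Delta)=\sum_{j\le n}\kappa_j^2 .$$
The choice $V=I$ gives the upper bound. Inequality (S.4), with $\pi_j\propto\kappa_j^2\,\mathbb I(j\le n)$, gives the lower bound. In particular, $\mathcal I_n(\kappa I)=\kappa^2\min(n,p)$.

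Next let $\Delta$ be symmetric and circulant, with $p\ge n$ and $\sigma_j(\Delta)\asymp\kappa pj^{-a}$ for $j\le p$ and a fixed $a>1$. Averaging (S.5) over cyclic shifts shows that the uniform $\pi$ may be used in Proposition 1. Hence
$$\mathcal I_n(\Delta)\asymp\begin{cases}\kappa^2,&a>3/2,\\ \kappa^2\log^3n,&a=3/2,\\ \kappa^2n^{3-2a},&1<a<3/2.\end{cases}$$
The operator, Frobenius and trace norms have order $\kappa p$ in all three cases, so none of them determines the rate.

### 4.2 The cost of discarding unchanged entries

Put $y_i=\operatorname{vech}\{(X_i-\bar X)(X_i-\bar X)^\top\}$. The statistic $T_W(k)$ of Xu et al. is the average of $(y_i-y_j)^\top W(y_{i'}-y_{j'})$ over distinct $i,i'\le k$ and distinct $j,j'>k$. Let $\hat k_W$ maximize it over $[0.1n,0.9n]$.

**Proposition 2.** *Fix $0<b<1/2$ and $r_0\in(0.1,0.9)$. In model (2.1), let*
$$\kappa=n^{-b},\qquad p=n^2,\qquad k_0=\lfloor r_0n\rfloor,\qquad \Sigma_\nu=\tfrac12\mathbf 1\mathbf 1^\top+\nu\kappa I .$$
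*Let $W\ne0$ be any possibly data-dependent matrix with nonnegative entries, whose nonzero rows and columns correspond to changed covariance entries. Then, for every $t=o(n^{2b})$,*
$$\liminf_{n\to\infty}\mathbb P(|\hat k_W-k_0|>t)\ge1/2.$$

The example satisfies the assumptions of Theorem 1 of Xu et al. with $\tau=\log^3n$. Since all changes have the same sign, the proposition covers every diagonal-plus-rank-one weight that their theorem allows. On the same data, the estimator of Section 2.2.3 with $t=0$ equals $k_0$ with probability at least $1-\exp(-cn^{1-2b})$ for large $n$.

## 5. Conclusions

For Gaussian data with bounded variances and arbitrary correlations, localization is governed by $\mathcal I_n(\Delta)$ in the range of Theorem 1. Using unchanged entries can improve on screened statistics by a power of $n$ close to one, but in the worst case only $n$ directions of the change contribute. Three questions are not settled here: adaptation to a general unknown $\Delta$, upper bounds for non-Gaussian data, and the exact exponent when $p/n$ stays bounded.

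## Supplementary Materials

We use the inequalities of Horn, Ky Fan and Mirsky and eigenvalue interlacing (Bhatia, 1997), together with standard scalar concentration inequalities. We also use the following consequence of Koltchinskii and Lounici (2017). There is an absolute $\delta\in(0,1)$ such that the sample second moment $\hat\Gamma$ of $m\ge1/\delta$ independent $N(0,\Gamma)$ vectors satisfies
$$\mathbb P(\|\hat\Gamma-\Gamma\|>1/2)\le e^{-\delta m}\qquad\text{if }\|\Gamma\|\le1,\ \operatorname{tr}\Gamma\le\delta m. \tag{S.1}$$

### S1. Lemmas

In Lemmas 1–3, $F$ is fixed, and the layout is fixed with $k_0$ in its window. Our layouts have $m_1,m_2\ge n/40$. By Helmert's transformation, $\hat S=m^{-1}\sum_{i=1}^mx_ix_i^\top$, where the $x_i$ are independent, $m_\nu$ of them are $N(0,S_\nu)$, and all are independent of $\hat\mu$.

Let $S$ be any fixed matrix with $S_1,S_2\preceq S\preceq S_1+S_2$. Define $M=S^{1/2}AS^{1/2}$, $g=\operatorname{tr}(AB)$ and
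$$\rho=\frac{g^2}{16(1+4/m_1)\|M\|_F^2+64\|M\|^2+8g\|M\|}. \tag{S.2}$$

**Lemma 1.** *Let $0<\epsilon<1$ and $x=(1-\epsilon)^2L\rho$. Conditionally on $\hat S$, if $g>0$,*
$$\mathbb P(|\hat k_t-k_0|>t)\le(1+x)e^{-x}+2e^{-2h\epsilon^2\rho}+e^{-m_1/2}.$$

*Proof.* The vector $b=F(\mu-\hat\mu)$ is $N(0,S_1/(m_1+1))$. By Gaussian concentration, outside probability $e^{-m_1/2}$,
$$\|S^{1/2}Ab\|\le m_1^{-1/2}\|M\|_F+\|M\|.$$
Condition on such a $b$. The $Y_i$ in the window and calibration blocks are independent, and their mean rises by $g$ after $k_0$.

After diagonalization, $Y_i-\mathbb EY_i=\sum_j\{a_j(\xi_j^2-1)+2\beta_j\xi_j\}$ with independent standard normal $\xi_j$. Here $\max|a_j|\le\|M\|$, $\sum a_j^2\le\|M\|_F^2$ and $\sum\beta_j^2\le\|S^{1/2}Ab\|^2$. Put
$$v=2\|M\|_F^2+8(\|M\|_F^2/m_1+\|M\|^2),\qquad w=2\|M\|.$$
For $|u|<1/w$, the log moment generating function is
$$\sum_j\Big\{-ua_j-\tfrac12\log(1-2ua_j)+\frac{2u^2\beta_j^2}{1-2ua_j}\Big\}\le\frac{u^2v}{2(1-|u|w)}.$$
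For $y>0$, take $u=y/(v+wy)$ and $\psi(y)=y^2/\{2(v+wy)\}$. Then
$$\mathbb E\exp[u\{\pm(Y_i-\mathbb EY_i)-y\}]\le e^{-\psi(y)}.$$
Note that $\psi(g/2)=\rho$ and $\psi(ag/2)\ge a^2\rho$ for $0<a\le1$. By Chernoff's bound, $\hat\theta$ is within $\epsilon g/2$ of the midpoint of the two means, outside probability $2e^{-2h\epsilon^2\rho}$. Condition on such a $\hat\theta$.

Each step of $U$ away from $k_0$ now has mean at most $-y$, where $y=(1-\epsilon)g/2$. Hence
$$\exp[u\{U(k_0\pm j)-U(k_0)\}+j\psi(y)],\qquad j\ge0,$$
are two independent supermartingales. Let $J_\pm$ be the largest $j\ge0$ with $U(k_0\pm j)\ge U(k_0)$. The maximal inequality gives $\mathbb P(J_\pm\ge z)\le e^{-z\psi(y)}$ for all $z\ge0$. Comparison with two independent exponential variables yields
$$\mathbb P(J_++J_-\ge L)\le(1+x)e^{-x}.$$

If $J_++J_-\le2t$, some interval $[k-t,k+t]$ contains every $j$ with $U(j)\ge U(k_0)$. The minimum in (2.3) is then below $U(k_0)$, which forces $|\hat k_t-k_0|\le t$. ∎

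**Lemma 2.** *Suppose that $m_1,m_2\ge n/50$. Outside probability $Ce^{-cn}$, we have $\operatorname{tr}\hat S\le2$ and the following statements.*

*(a) For every $\lambda>0$ and $A=\pm A_\lambda$,*
$$\|M\|+\|M\|_F^2\le C/\min(\lambda,n),\qquad\operatorname{tr}(I-A_\lambda)\le\min(2\lambda,n).$$

*(b) If $q\le\delta n/50$, then $S_1+S_2\preceq C\hat S$.*

*Proof.* The trace of $\hat S$ is a weighted sum of independent $\chi_1^2$ variables, with weights at most $1/m$ and total weight at most one. Bernstein's inequality gives the first claim.

Let $\hat S_\nu$ be the sample covariance of block $\nu$, so that $\hat S_\nu\preceq50\hat S$. Apply (S.1) to the vectors $(S_\nu+\gamma I)^{-1/2}x_i$ of that block, with $\gamma=1/(\delta m_\nu)$. This gives $S_\nu\preceq2\hat S_\nu+\gamma I$, and hence
$$S\preceq C(\hat S+I/n)\preceq CA_\lambda^{-1}/\min(\lambda,n).$$
The bounds on $M$ follow because $\|M\|_*\le\operatorname{tr}S\le2$. The matrix $I-A_\lambda$ has rank at most $n$ and is bounded above by both $I$ and $\lambda\hat S$. This proves (a).

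For (b), whiten each block on the range of $S_\nu$. Then (S.1) gives $S_\nu\preceq2\hat S_\nu$. ∎

If $\pm B\succeq0$ and $A=\pm A_\lambda$ with the same sign, then $0\le g\le1$. On the event of Lemma 2, it follows that
$$\rho\ge cg^2\min(\lambda,n). \tag{S.3}$$

**Lemma 3.** *Suppose that $B\succeq0$. Take $S=S_2$, $\eta=\operatorname{tr}B$, $0<\epsilon<1$ and $A=A_{m/\epsilon}$. Outside probability $Ce^{-c\epsilon^2n}$,*
$$m\|M\|_F^2\le\tfrac14+2\epsilon+C\epsilon^{-1}(\eta^{1/2}+n^{-1/2}).$$

*Proof.* Let $A^{(i)}=(I+\epsilon^{-1}\sum_{j\ne i}x_jx_j^\top)^{-1}$, $M_i=S^{1/2}A^{(i)}S^{1/2}$ and $\theta_i=\|M_i\|\le1$. Lemma 2, applied without $x_i$, gives $\mathbb E\theta_i^2\le C/n^2$. By the Sherman–Morrison formula,
$$I-A=\sum_i\frac{A^{(i)}x_ix_i^\top}{\epsilon+x_i^\top A^{(i)}x_i}.$$
Multiply by $(\epsilon+\operatorname{tr}M)S$ and take traces. Since $\operatorname{tr}S\le1$,
$$\frac{(1+\epsilon)^2}4\ge(\epsilon+\operatorname{tr}M)(\operatorname{tr}S-\operatorname{tr}M)=\sum_iZ_i(1+r_i),$$
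where
$$Z_i=x_i^\top SA^{(i)}x_i,\qquad r_i=\frac{\operatorname{tr}M-x_i^\top A^{(i)}x_i}{\epsilon+x_i^\top A^{(i)}x_i}.$$

Suppose that $x_i\sim N(0,S_\nu)$, and let $\mathbb E_i$ integrate over $x_i$ alone. Since $0\preceq B\preceq S$,
$$|\operatorname{tr}(SA^{(i)}B)|\le\|B^{1/2}S^{1/2}\|_*\,\|S^{1/2}A^{(i)}B^{1/2}\|\le\eta^{1/2}\theta_i.$$
Thus $\mathbb E_iZ_i\ge\operatorname{tr}(SA^{(i)}S)-\eta^{1/2}\theta_i$. The relations $A\preceq A^{(i)}\preceq I$ give
$$\operatorname{tr}(SA^{(i)}S)\ge\operatorname{tr}(SAS)\ge\operatorname{tr}(SASA)=\|M\|_F^2.$$
Also, $\|S_\nu^{1/2}SA^{(i)}S_\nu^{1/2}\|_*\le\theta_i$, so $\mathbb E_iZ_i^2\le3\theta_i^2$.

The variable $x_i^\top A^{(i)}x_i$ has conditional mean within $\eta$ of $\operatorname{tr}M_i$ and conditional variance at most $2\theta_i$. The matrix $M_i-M$ has rank at most one and lies between $0$ and $M_i$, so its trace is at most $\theta_i$. Therefore $(\mathbb Er_i^2)^{1/2}\le C\epsilon^{-1}(\eta+n^{-1/2})$. Taking expectations and using the Cauchy–Schwarz inequality,
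$$m\,\mathbb E\|M\|_F^2\le\tfrac14+\epsilon+C\epsilon^{-1}(\eta^{1/2}+n^{-1/2}).$$

Finally, let $\Psi(M)=\sum_j\min\{\sigma_j(M),C_1/n\}^2$. This is at most $\|M\|_F^2$, with equality on the event of Lemma 2 if $C_1$ is a large absolute constant. Interlacing gives $0\le\Psi(M_i)-\Psi(M)\le C_1^2/n^2$. McDiarmid's inequality then gives $\mathbb P(\Psi>\mathbb E\Psi+\epsilon/m)\le e^{-c\epsilon^2n}$. ∎

For the lower bounds, write $\operatorname{Aff}(P,P')=\int\min(dP,dP')$. This affinity does not decrease under a Markov kernel, and it is supermultiplicative over product measures. It is at least $\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6).

**Lemma 4.** *Let $G$ be a $p\times N$ standard Gaussian matrix, with $N\ge2n$. Given $G$, let $\xi_i\sim N_p(0,GG^\top/N+\gamma_iI)$ be independent for $i\le n$. Write $P_\gamma$ for their unconditional joint law. Suppose that $\gamma'$ is obtained from $\gamma\in[0,\infty)^n$ by adding $\alpha\in(0,1/2]$ to $L\le n/100$ coordinates. Then, for every $p$,*
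$$\operatorname{Aff}(P_\gamma,P_{\gamma'})\ge\tfrac16e^{-2LN\alpha^2}.$$
*If $N=2n$, $L=o(n)$, $\alpha\to0$ and $Ln\alpha^2\to\infty$, the affinity is at least $\exp\{-(1+o(1))Ln\alpha^2/4\}$.*

*Proof.* The $n\times p$ data matrix can be written as
$$N^{-1/2}G_1G^\top+\operatorname{diag}(\gamma)^{1/2}G_2,$$
with independent standard Gaussian matrices. Condition on $G_1$ instead of $G$. The $p$ columns are then independent with law $N_n(0,G_1G_1^\top/N+\operatorname{diag}\gamma)$. Thus $P_\gamma$ is the image of the law of $G_1G_1^\top+N\operatorname{diag}\gamma$ under a kernel that does not depend on $\gamma$.

After a common translation, it suffices to compare the laws of $G_1G_1^\top\pm zJ$. Here $z=N\alpha/2$, and $J$ projects onto the $L$ affected coordinates. The Schur complement $\Omega$ of $G_1G_1^\top$ on these coordinates is a standard $L\times L$ Wishart matrix with $N'=N-n+L$ degrees of freedom. It is independent of the other blocks (Muirhead, 1982, Theorem 3.2.10). So it suffices to compare $\Omega\pm zI$.

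The density of $\Omega$ is $\varphi\propto(\det\Omega)^\beta e^{-\operatorname{tr}\Omega/2}$, with $\beta=(N'-L-1)/2$. Hence the affinity is at least
$$\mathbb E\min_\pm\frac{\varphi(\Omega\pm zI)}{\varphi(\Omega)}.$$
Put $\zeta=\beta\operatorname{tr}\Omega^{-1}-L/2$. The inverse Wishart moments (von Rosen, 1988) give
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=\frac{L(N'-1)}{2(N'-L)(N'-L-3)}\le\frac L{N'}.$$
Moreover, $\lambda_{\min}(\Omega)\ge(\sqrt{N'}-\sqrt L-2)^2=:\omega N'$ outside probability $e^{-2}$ (Davidson and Szarek, 2001). With probability at least $1/2$, this bound and $|\zeta|\le2\sqrt{L/N'}$ both hold.

For large $n$ we have $\omega\ge3/4$. Since $N'\ge N/2$, we also have $y_0:=z/(\omega N')\le\alpha/\omega\le2/3$. For $|y|\le y_0$,
$$\log(1+y)\ge y-\frac{y^2}{2(1-y_0)}.$$
Put $u=Lz^2/N'\le LN\alpha^2/2$. On the event above,
$$\log\frac{\varphi(\Omega\pm zI)}{\varphi(\Omega)}\ge\pm z\zeta-\frac{\beta Ly_0^2}{2(1-y_0)}\ge-2\sqrt u-\frac u{4\omega^2(1-y_0)}.$$
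The right side is at least $-1-7u/3$, which proves the first claim. For the second, $u\le Ln\alpha^2$, $\omega\to1$ and $y_0\to0$. ∎

### S2. Proof of Proposition 1

Horn's inequality and Hölder's inequality give, for any $Z$ and symmetric $D$,
$$H_r(ZDZ^\top)\le\Big\{\sum_{j\le r}\sigma_j(Z)^{4/3}\sigma_j(D)^{2/3}\Big\}^3\le\|Z\|_F^4\,\|D\|_{(r)}^2. \tag{S.4}$$
For $V$ admissible in (2.2), take $D=V^{-1/2}\Delta V^{-1/2}$ and $Z=\Pi^{1/2}V^{1/2}$. Then $\|Z\|_F\le1$ and $\Delta_\pi=ZDZ^\top$. If $D_0$ is a best rank-$r$ approximation of $D$, Mirsky's inequality gives
$$E_r(\Delta_\pi)\le\|Z(D-D_0)Z^\top\|_*\le\sigma_{r+1}(D).$$
Hence $\Phi_r(\Delta_\pi)\le2\|D\|_{(r)}^2$, which proves the left inequality.

For the right inequality, assume that $\mathcal I_r>0$ and let $f(V)=\|V^{-1/2}\Delta V^{-1/2}\|_{(r)}$. This function is nonincreasing in the Loewner order. It is unchanged by a simultaneous congruence of $V$ and $\Delta$.

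Its sublevel sets are convex. To see this, reduce two given matrices by congruence to $I$ and a positive diagonal $\Lambda$. The norm of the analytic function $z\mapsto\Lambda^{-z/2}\Delta\Lambda^{-z/2}$ depends only on $\operatorname{Re}z$. For $0\le u\le1$, the three-lines theorem therefore gives
$$f\{(1-u)I+u\Lambda\}\le f(\Lambda^u)\le f(I)^{1-u}f(\Lambda)^u.$$

The diagonals of the matrices with $f(V)<\mathcal I_r^{1/2}$ thus form a convex set disjoint from $(-\infty,1]^p$. Separation yields a probability vector $\pi$ with $\operatorname{tr}(\Pi V)\ge1$ for all such $V$. By homogeneity,
$$f(V)\operatorname{tr}(\Pi V)\ge\mathcal I_r^{1/2}\qquad\text{for all }V\succ0. \tag{S.5}$$

This remains true with $\Pi_\epsilon=\Pi+\epsilon I$. Let $B_\epsilon=\Pi_\epsilon^{1/2}\Delta\Pi_\epsilon^{1/2}$ have singular values $\sigma_j$. Choose $V$ so that $\Pi_\epsilon^{1/2}V\Pi_\epsilon^{1/2}$ has the eigenvectors of $B_\epsilon$, with eigenvalues
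$$\epsilon+\frac{\sigma_j^{2/3}}{\sum_{i\le r}\sigma_i^{2/3}}\quad(j\le r),\qquad\epsilon+\frac{\sigma_j}{E_r(B_\epsilon)}\quad(j>r),$$
where $0/0=0$. Then $\operatorname{tr}(\Pi_\epsilon V)\le2+p\epsilon$ and $f(V)^2\le\Phi_r(B_\epsilon)$. Let $\epsilon\to0$. ∎

### S3. Proof of Theorem 1

*(a)* Since $\mathcal I_r\ge(r/n)\mathcal I_n$, Proposition 1 gives $\Phi_r(\Delta_\pi)\ge c\mathcal I_n$. Also, $\operatorname{tr}S_\nu\le\operatorname{tr}(\Pi\Sigma_\nu)\le1$. Take $S=S_1+S_2$ and work on the event of Lemma 2.

In case 1 of Section 2.2.1, $B$ is invertible and $\pm B\preceq S\preceq C\hat S$. Hence $\hat S$ is invertible, and $D=\hat S^{-1/2}B\hat S^{-1/2}$ satisfies $\|D\|\le C$. Moreover,
$$g=\|D\|_F^2,\qquad\|M\|_F^2\le Cg,\qquad\|M\|\le C.$$
Thus $\rho\ge cg$. Inequality (S.4) with $Z=\hat S^{1/2}$ gives $g\ge H_r(\Delta_\pi)/4$.

In case 2, the choice of sign ensures that $E_{r/2}(B)\ge E_r(\Delta_\pi)/2$. We have $0\preceq I-A_{r/4}\preceq I$ and $\operatorname{tr}(I-A_{r/4})\le r/2$. Ky Fan's inequality gives $g\ge E_{r/2}(B)$, and (S.3) gives $\rho\ge crE_r(\Delta_\pi)^2$.

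In both cases $\rho\ge c\mathcal I_n$. Apply Lemma 1 with $\epsilon=1/2$, noting that $h\ge L$.

*(b)* Take $c_0<64^{-2}$. Choose $V_1$ and $V_2$, admissible in (2.2), with
$$\|V_1^{-1/2}\Delta V_1^{-1/2}\|_{(n)}^2\le2\mathcal I_n,\qquad\|V_2^{-1/2}\Delta V_2^{-1/2}\|\le1/64.$$
Let $V=(V_1+V_2)/2$ and $D=V^{-1/2}\Delta V^{-1/2}$. Then $\|D\|_{(n)}^2\le8\mathcal I_n$ and $\|D\|\le1/32$.

Split $D$ spectrally as $D_0+D_+-D_-$. Here $D_0$ carries the $n$ eigenvalues largest in modulus, and $0\preceq D_\pm\preceq aI$ with $a=\sigma_{n+1}(D)$. Both $\|D_0\|_F^2$ and $na^2$ are at most $8\mathcal I_n$.

For a change at $k$, generate
$$X_i=V^{1/2}\Big\{\xi_i^0+\Big(\frac{D_+}{8a}\Big)^{1/2}\xi_i^++\Big(\frac{D_-}{8a}\Big)^{1/2}\xi_i^-\Big\}$$
from three independent sequences, omitting the last two if $a=0$. The $\xi_i^0$ are independent $N(0,I/4+D_0\mathbb I(i>k))$. The sequences $\xi^\pm$ follow Lemma 4 with $N=21n$, independent matrices $G_\pm$, and
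$$\gamma_i^+=8a\,\mathbb I(i>k),\qquad\gamma_i^-=8a\,\mathbb I(i\le k).$$

Given $G_\pm$, the data follow (2.1) with change exactly $\Delta$. Each variance is at most $5/16+(\chi+\chi')/(8N)$, where $\chi$ and $\chi'$ are $\chi_N^2$ variables depending on the coordinate. Since $\mathbb P(\chi_N^2>2N)\le e^{-N/7}$, the variance bound fails with probability at most $2pe^{-3n}\le2e^{-2n}$.

Let $P$ and $P'$ be the unconditional laws for $k=\lceil n/2\rceil$ and $k+L$. The Kullback–Leibler divergence between the two laws of $\xi^0$ is at most $CL\|D_0\|_F^2$. Together with Lemma 4, this gives
$$\operatorname{Aff}(P,P')\ge ce^{-CL\mathcal I_n}.$$
No estimate is within $t$ of both $k$ and $k+L$. Consequently,
$$2R_t(\{\Delta\})\ge\operatorname{Aff}(P,P')-2\,\mathbb P(\text{the variance bound fails}). \tag{S.6}$$
Choose $c_0\le1/C$. The affinity is then at least $ce^{-n}$, so the last term is at most half of it for large $n$. ∎

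### S4. Proof of Theorem 2

For the lower bound, let $\Delta/\kappa$ be block diagonal with $\lceil s/d^2\rceil$ all-ones blocks of size $d$, padded with zeros. Taking $V=(1-\epsilon)\Delta/\kappa+\epsilon I$ and letting $\epsilon\to0$ gives $\mathcal I_1\le\kappa^2$ and $\mathcal I_n\le s_*\kappa^2$. The hypotheses then imply those of Theorem 1(b).

For the upper bound, Bernstein's inequality and a union bound give
$$\mathbb P\Big(\max_{a,b}|\hat\Delta_{ab}-\Delta_{ab}|>\kappa/8\Big)\le Cp^2e^{-cn\kappa^2}\le Ce^{-cn\kappa^2/2}$$
when $C_0$ is large. Condition on screening data outside this event. The marked entries are then exactly the nonzero entries of $\Delta$.

Each greedy step deletes at most $2d$ indices, including $a$ and $b$, and hence at most $4d^2$ nonzero entries. Therefore $q\ge\lceil s/d^2\rceil/8$. The deletions also ensure that $u_j^\top\Delta u_l=0$ for $j\ne l$.

The values of $u^\top\Delta u$ at $(e_a\pm e_b)/2$ differ by $\Delta_{ab}$, so one has modulus at least $\kappa/2$. Both vectors have $\ell_1$ norm at most one. The selected vector thus has $|u^\top\Delta u|\ge\kappa/4$, with the sign correctly estimated, and $u^\top\Sigma_\nu u\le1$. It follows that $\operatorname{tr}S_\nu\le1$ and $\pm B\succeq\kappa I/(4q)$.

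On the event of Lemma 2, $\operatorname{tr}A_{q/4}\ge q/2$, so $g\ge\kappa/8$. By (S.3), $\rho\ge cs_*\kappa^2$. Apply Lemma 1 with $\epsilon=1/2$. The exceptional probabilities are absorbed because $Ls_*\le n$ and $\kappa\le1$. ∎

### S5. Proof of Theorem 3

*Lower bound.* Fix $\epsilon\in(0,1)$. In Lemma 4 take $N=2n$, $\alpha=\kappa/(1-\epsilon)$ and $\gamma_i=\alpha\{1+\mathbb I(i>k)\}$. Set $X_i=(1-\epsilon)^{1/2}\xi_i$. Given $G$, the change is $\kappa I\in\mathcal Q(\kappa,K)$.

Each variance is at most a variable of the form $(1-\epsilon)\chi_N^2/N+2\kappa$. For large $n$, the variance bound therefore fails with probability at most $pe^{-c\epsilon^2n}$. Since $\log p=o(n)$ and $Ln\kappa^2=o(n)$, this is negligible relative to the affinity. The argument for (S.6) yields
$$R_t\ge\exp\Big\{-(1+o(1))\frac{Ln\kappa^2}{4(1-\epsilon)^2}\Big\}.$$
Let $\epsilon\to0$.

*Upper bound.* Fix $\epsilon<1/100$. Terms of order $e^{-c_\epsilon n}$ or $e^{-c_\epsilon n^2\kappa^2}$, with $c_\epsilon>0$, are $o(e^{-Ln\kappa^2})$ and will be called negligible.

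Take $S=S_2$ and $\eta=\operatorname{tr}B\ge\kappa$. Since $\operatorname{tr}(I-A_\lambda)\le n$, every weight $A_\lambda$ satisfies
$$\eta\ge g\ge\operatorname{tr}B-n\|B\|\ge(1-Kn/p)\eta.$$
By (S.3) and Lemma 1, $|\tilde k-k_0|\le h=\lfloor\epsilon n\rfloor$ outside negligible probability. In that case $|jh-k_0|\le3h/2$, which leaves at most four values of $j$. Each defines a fixed layout with $k_0$ in its window and $m_1,m_2\ge n/40$. We bound the error for each of these layouts and add the bounds, so no independence from the pilot is needed.

If $\eta>\sqrt\kappa$, then (S.3) gives $\rho\ge cn\kappa\ge n\kappa^2$ for large $n$, outside negligible probability. If $\eta\le\sqrt\kappa$, then Lemmas 2 and 3 give
$$\|M\|\le C/n,\qquad m\|M\|_F^2\le\tfrac14+2\epsilon+o(1),$$
outside negligible probability and uniformly over the class. Since $g\le\sqrt\kappa\to0$, formula (S.2) gives
$$\rho\ge\frac{(1-o(1))\,m\kappa^2}{4+32\epsilon}\ge(1-C\epsilon)\frac{n\kappa^2}4.$$
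In either case Lemma 1 bounds the total error probability by $\exp\{-(1-C\epsilon)Ln\kappa^2/4\}$ for large $n$. Let $\epsilon\to0$. ∎

### S6. Proof of Proposition 2

Write $X_{ia}-\mu_a=z_i+\varepsilon_{ia}$, with independent $z_i\sim N(0,1/2)$ and $\varepsilon_{ia}\sim N(0,\nu\kappa)$ in regime $\nu$. Only diagonal entries change, so put $y_{ia}=(X_{ia}-\bar X_a)^2$. Let $D_a(k)$ be the mean of $y_{ia}$ after $k$ minus its mean up to $k$. Expanding the average gives $T_W=\sum_{a,a'}W_{aa'}T_{aa'}$, where
$$T_{aa'}(k)=D_a(k)D_{a'}(k)-\frac{c^-_{aa'}(k)}k-\frac{c^+_{aa'}(k)}{n-k}. \tag{S.7}$$
Here $c^-_{aa'}$ and $c^+_{aa'}$ are the unbiased sample covariances of $(y_{ia},y_{ia'})$ on the two sides of $k$.

Choose integers $\ell\to\infty$ with $t=o(\ell)$ and $\ell=o(\kappa^{-2})$, and put $k^*=k_0-\ell$. All bounds below are uniform in $a$, $a'$ and $|k-k_0|\le\ell$. The notation $\tilde O_P$ suppresses powers of $\log n$.

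Gaussian and Bernstein tail bounds give $\max_iy_{ia}=\tilde O_P(1)$ and, uniformly in $i$,
$$y_{ia}=(z_i+\varepsilon_{ia})^2+\tilde O_P(n^{-1/2}).$$
They also show that the left and right means are $1/2+\kappa+o_P(\kappa)$ and $1/2+2\kappa+o_P(\kappa)$. Hence $D_a(k)=\kappa\{1+o_P(1)\}$. Updating the two means by one observation gives
$$n\{D_a(i-1)-D_a(i)\}=w_i\{y_{ia}-1/2+O_P(\kappa)\},\qquad w_i=\frac{n^2}{i(n-i)}.$$

Sum over $k^*<i\le k$, where $|k-k_0|\le t$. The $O_P(\kappa)$ terms and the means of $\varepsilon_{ia}^2$ contribute $O_P(\ell\kappa)$. The centered terms involving $\varepsilon_{ia}$ contribute $\tilde O_P(\sqrt{\ell\kappa})$, by Bernstein's inequality. The terms $z_i^2-1/2$ between $k$ and $k_0$ contribute $O_P(\sqrt t)$, by Kolmogorov's inequality. All three are $o_P(\sqrt\ell)$. Thus
$$n\{D_a(k^*)-D_a(k)\}=\sqrt\ell\,\{Z_n+o_P(1)\},\qquad Z_n=\ell^{-1/2}\sum_{i=k^*+1}^{k_0}w_i(z_i^2-1/2).$$
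The variable $Z_n$ does not depend on $a$ or $k$, and it has a nondegenerate centered normal limit.

The last two terms of (S.7) change by $\tilde O_P(n^{-2})$ per step. Their total change is $\tilde O_P(\ell/n^2)=o_P(\kappa\sqrt\ell/n)$, because $\sqrt\ell/(n\kappa)\le n^{2b-1}$. Therefore
$$T_{aa'}(k^*)-T_{aa'}(k)=\frac{2\kappa\sqrt\ell}n\{Z_n+o_P(1)\}.$$
With probability tending to $1/2$, this is positive for all $a,a'$ and all $|k-k_0|\le t$ simultaneously. On that event $T_W(k^*)>T_W(k)$ for every such $k$ and every allowed $W$. Hence $|\hat k_W-k_0|>t$. ∎

## References

Aoshima, M. and K. Yata (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statistica Sinica 28*, 43–62.

Aue, A., S. Hörmann, L. Horváth, and M. Reimherr (2009). Break detection in the covariance structure of multivariate time series models. *The Annals of Statistics 37*, 4046–4087.

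Bhatia, R. (1997). *Matrix Analysis*. Springer.

Braverman, M., E. Hazan, M. Simchowitz, and B. Woodworth (2020). The gradient complexity of linear regression. *Conference on Learning Theory*.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1. Elsevier.

Dette, H., G. Pan, and Q. Yang (2022). Estimating a change point in a sequence of very high-dimensional covariance matrices. *Journal of the American Statistical Association 117*, 444–454.

Gilbert, A. C., M. J. Strauss, J. A. Tropp, and R. Vershynin (2007). One sketch for all: Fast algorithms for compressed sensing. *ACM Symposium on Theory of Computing*.

Jackson, J. E. and G. S. Mudholkar (1979). Control procedures for residuals associated with principal component analysis. *Technometrics 21*, 341–349.

Kaul, A., H. Zhang, K. Tsampourakis, and G. Michailidis (2023). Inference on the change point under a high dimensional covariance shift. *Journal of Machine Learning Research 24*(168), 1–68.

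Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli 23*, 110–133.

Lee, T., A. Shraibman, and R. Špalek (2008). A direct product theorem for discrepancy. *IEEE Conference on Computational Complexity*.

Luo, X., C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang (2026). Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

Meyer, R. A., C. Musco, C. Musco, and D. P. Woodruff (2021). Hutch++: Optimal stochastic trace estimation. *Symposium on Simplicity in Algorithms*.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika 41*, 100–115.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

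von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics 15*, 97–109.

Wang, D., Y. Yu, and A. Rinaldo (2021). Optimal covariance change point localization in high dimensions. *Bernoulli 27*, 554–575.

Xu, C., L. Shu, Y. Chen, and Q. Yang (in press). A data-adaptive integrated approach to covariance change point detection in high-dimensional settings. *Statistica Sinica*. doi:10.5705/ss.202025.0327.
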